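\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}

\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{On the bivariate Cayley--Hamilton theorem:\\ a proof by one row operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ikenmeyer's bivariate Cayley--Hamilton theorem expresses the gradient of each
coefficient of the characteristic polynomial as a polynomial in the matrix.
We prove it over every commutative ring by one row operation and a comparison
of degrees. The proof works directly from the facts that the determinant is
multilinear and alternating. It streamlines the classical adjugate argument,
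and needs no adjugate, auxiliary variable, power series, or induction.

We also show that the recurrence behind Ikenmeyer's algebraic branching program
(ABP) is the last row of the same theorem. Hence neither of his two theorems
requires cycle covers or sign-reversing involutions.

In an appendix we prove that, over nonzero commutative rings and among layered
ABPs that compute all the coefficients, his width $n^2/2$ and size $n^3/3$ are
optimal up to lower order terms.
\end{abstract}

\noindent{\footnotesize\textbf{Keywords:} Cayley--Hamilton theorem,
characteristic polynomial, row operation, algebraic branching program}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $X_n=(x_{i,j})$ be an $n\times n$ matrix of variables. The coefficients
$\chi_{n,d}$ of its characteristic polynomial are given by
\[
\det(X_n+tI_n)\ =\ \sum_{d=0}^n \chi_{n,d}\,t^{n-d},
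\]
and we put $\chi_{n,d}=0$ for $d>n$. Each $\chi_{n,d}$ is homogeneous of
degree~$d$. Therefore
\begin{equation}\label{eq:components}
\det(I_n+X_n)\ =\ \chi_{n,0}+\chi_{n,1}+\chi_{n,2}+\cdots
\end{equation}
is the decomposition of a single polynomial into its homogeneous components.
We write $\partial_{i,j}=\partial/\partial x_{i,j}$, and $\nabla f$ for the
matrix $(\partial_{i,j}f)_{i,j}$.

\paragraph{Commutative rings}
Throughout, the coefficients lie in an arbitrary commutative ring $R$ with~$1$,
and $R[\mathbf x]$ is the polynomial ring in the $x_{i,j}$. Only the lower
bound in the appendix needs the further assumption $R\neq0$.

\paragraph{Motivation: Two theorems and two involutions}
The first main result of \cite{Ike25} is the bivariate Cayley--Hamilton theorem
\begin{equation}\tag{Thm.~\ref{thm:CH}}
(\nabla\chi_{n,d+1})^\T\ =\ \sum_{i=0}^d(-1)^i\,\chi_{n,d-i}\,X_n^i .
\end{equation}
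The second is an algebraic branching program (ABP) for all coefficients of the
characteristic polynomial, of width about $n^2/2$ and size about $n^3/3$.
Each result is proved there by expanding into partial cycle covers and walks,
and each has its own sign-reversing involution.

\paragraph{Main results: One row operation suffices}
In \S\ref{sec:CH} we prove Theorem~\ref{thm:CH} for all $n$ and $d$ as follows.
Replace row $b$ of $I_n+X_n$ by a linear combination of all rows, with
coefficients taken from row $a$ of $\sum_{i\le d}(-X_n)^i$. This multiplies the
determinant by the $b$-th coefficient. On the other hand, the new row is the
$a$-th unit vector up to terms of degree $d+1$, and inserting that unit vector
amounts to applying $\partial_{b,a}$. The theorem is the degree $d$ part of
this observation.

The shortest earlier proof that we know is a classical argument with the
adjugate matrix. We recall it in \S\ref{sec:related} and list the steps that
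we remove. Both proofs rest on the principle behind Cramer's rule, so the saving
over that argument is modest, whereas the saving over \cite{Ike25} is the whole
combinatorial apparatus.

In \S\ref{sec:ABP} we obtain Ikenmeyer's ABP, with the same bounds, by reading
off the last row of Theorem~\ref{thm:CH}. The appendix is independent of both
proofs. It shows that for $R\ne0$ each inner layer of this ABP is within
$\frac32n+1$ vertices of the minimum for a layered ABP with the same outputs.

\section{Corollaries}\label{sec:cor}

We first recall how the classical identities follow from Theorem~\ref{thm:CH}.
These consequences are drawn in \cite[\S2]{Ike25}, and we do not use them later.

\begin{corollary}[Cayley--Hamilton theorem and adjugate formula]
For $n\ge1$ we have
\[
0=\sum_{i=0}^n(-1)^i\chi_{n,n-i}X_n^i
\qquad\text{and}\qquad
(\nabla\det X_n)^\T=\sum_{i=0}^{n-1}(-1)^i\chi_{n,n-1-i}X_n^i .
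\]
\end{corollary}
\begin{proof}
These are the cases $d=n$ and $d=n-1$, since $\chi_{n,n+1}=0$ and
$\chi_{n,n}=\det X_n$.
\end{proof}

\begin{corollary}[Matrix Girard--Newton identities]
For $n,d\ge1$ we have
\[
-d\,\chi_{n,d}\ =\ \sum_{i=1}^d(-1)^i\,\chi_{n,d-i}\,\tr(X_n^i).
\]
\end{corollary}
\begin{proof}
Multiply the formula for $(\nabla\chi_{n,d})^\T$ by $-X_n$ and take the trace.
The left side becomes $-\sum_{a,b}x_{b,a}\,\partial_{b,a}\chi_{n,d}$, which is
$-d\,\chi_{n,d}$ by homogeneity.
\end{proof}

On diagonal matrices this gives the Girard--Newton identities for symmetric
polynomials.

\section{Related work}\label{sec:related}

\paragraph{The identity and its combinatorial proof}
The name of Theorem~\ref{thm:CH} and its application to ABPs are due to
\cite{Ike25}, whose proof builds on the involutions of \cite{Str83,Zei84}.
Over the real numbers the identity is older. In continuum mechanics it is the
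formula for the derivatives of the principal invariants \cite{CH86}, and in
differential geometry its right side is the Newton transformation \cite{Rei73}.

\paragraph{The adjugate argument}
The standard algebraic proof has four steps.
\begin{enumerate}
\item Define $\adj(M)$ by signed minors, and prove $\adj(M)M=\det(M)I_n$.
\item Prove Jacobi's formula, which identifies the derivatives of $\det(M)$
with the entries of $\adj(M)$.
\item Adjoin a variable $t$, and expand $\adj(tI_n+X_n)$ in powers of $t$.
By step~2 the coefficients are the transposed gradients.
\item Extract a recursion for these coefficients from step~1 and solve it,
extending the sequence by zero at both ends. Alternatively, invert
$I_n+tX_n$ as a formal power series.
\end{enumerate}
Steps 1, 3 and 4, without the gradients, form Buchheim's proof of the
Cayley--Hamilton theorem; see \cite[Lemma~3.11]{Gri25} for a full account and
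the history. A recent use of Jacobi's formula on the coefficients, and of the
power series variant, is \cite[eq.~(16) and proof of Thm.~5.7]{Cha26}.

Our proof is closest to the power series variant, from which we take the
geometric sum. We replace steps 1 and 2 by two evaluations of one linear form,
the same form that appears in the usual proof of Cramer's rule. We drop step~3,
because by \eqref{eq:components} the degree already separates the coefficients.
We drop step~4, because a finite geometric sum leaves an error that is
invisible in degree~$d$. No minors, cofactor signs, inverses or boundary cases
remain.

\paragraph{ABPs and lower bounds}
The ABP in \S\ref{sec:ABP} is that of \cite[Thm.~6.1]{Ike25}, with one sum
implemented by constant edges. Our contribution is its short derivation.
Earlier division-free methods that work one principal submatrix or one head
vertex at a time include \cite{Ber84,MV97}. The appendix combines two known
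techniques. Layers of an ABP are bounded through linear spaces on which the
output vanishes, as in \cite{GGIL22}. Such spaces are simplified with Borel's
fixed point theorem, as is done for nilpotent spaces in \cite{DKK06}.

\section{Preliminaries}\label{sec:prelim}

Vectors are row vectors over $R[\mathbf x]$, and $e_a$ is the $a$-th unit
vector. The entry of a matrix $A$ at position $(a,b)$ is $[A]_{a,b}$.
The determinant is linear in each row, and it vanishes if two rows are equal.
Apart from \eqref{eq:components}, this is all that \S\ref{sec:CH} uses.

As in \cite{Ike25}, an \emph{ABP} is a directed acyclic graph whose vertices
are arranged in layers $0,\dots,d$, with a source in layer~$0$. An edge either
stays in its layer and is labeled by a constant, or leads to the next layer and
is labeled by a linear form. A vertex \emph{computes} the sum, over all paths
from the source to it, of the products of the edge labels. Thus the source
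computes $1$, and any other vertex computes the sum of the values of its
predecessors, each multiplied by the label of the connecting edge.
The ABP computes $f$ if one of its vertices does. Layers $1,\dots,d-1$ are
called \emph{inner}. The \emph{width} is the largest number of vertices in an
inner layer, and the \emph{size} is the total number of vertices.

\section{The Bivariate Cayley--Hamilton Theorem}\label{sec:CH}

\begin{theorem}[Bivariate Cayley--Hamilton Theorem]\label{thm:CH}
Over every commutative ring, and for all $n,d\ge0$,
\[
(\nabla\chi_{n,d+1})^\T\ =\ \sum_{i=0}^d(-1)^i\,\chi_{n,d-i}\,X_n^i .
\]
\end{theorem}
\begin{proof}
Put $X=X_n$, $M=I_n+X$ and $F=\det M$, and fix a position $(a,b)$.
Let $D(v)$ be the determinant of $M$ with row $b$ replaced by the vector~$v$.
The map $D$ is $R[\mathbf x]$-linear, and
\[
D(e_a)=\partial_{b,a}F,
\qquad\qquad
D(yM)=y_b\,F\quad\text{for every vector }y.
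\]
The first equation holds because $x_{b,a}$ occurs in $M$ only in the summand
$x_{b,a}e_a$ of row~$b$. The second holds because $D$ sends row $b$ of $M$ to
$F$ and every other row to~$0$. Now apply $D$ to row $a$ of the identity
$I_n=\big(\sum_{i=0}^d(-X)^i\big)M+(-X)^{d+1}$. We get
\[
\partial_{b,a}F\ =\ F\sum_{i=0}^d(-1)^i[X^i]_{a,b}\ +\ D\big(e_a(-X)^{d+1}\big).
\]
By linearity of $D$, every monomial of the last term has degree greater
than~$d$. By \eqref{eq:components}, the degree $d$ part of this equation is
therefore
\[
\partial_{b,a}\chi_{n,d+1}\ =\ \sum_{i=0}^d(-1)^i\,\chi_{n,d-i}\,[X^i]_{a,b}.
\qedhere
\]
\end{proof}

\section{The last row of the gradient}\label{sec:ABP}

We now derive \cite[Thm.~6.1]{Ike25}. Since $\chi_{m,j}=0$ for $j>m$, it is no
restriction to assume $d\le n$.

\begin{theorem}\label{thm:ABP}
Let $1\le d\le n$. Over every commutative ring there is an ABP that computes
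all $\chi_{m,j}$ with $0\le j\le d$ and $j\le m\le n$, and whose inner layer
$j$ has
\[
\binom{n+1}2-\binom{j+1}2+1
\]
vertices. Its width is at most $\binom{n+1}2$. Its size is
$(d-1)\binom{n+1}2-\binom{d+1}3+O(n)$, which is $n^3/3+O(n^2)$ for $d=n$.
Every vertex computes a first order partial derivative of some $\chi_{m,j}$,
and every edge label is $1$, a variable, or a negated variable.
\end{theorem}
\begin{proof}
Let $G_{m,j}=(\nabla\chi_{m,j+1})^\T$, so that $G_{m,-1}=0$.
Splitting off the summand $i=0$ in Theorem~\ref{thm:CH} gives, for $j\ge0$,
\begin{equation}\label{eq:horner}
G_{m,j}\ =\ \chi_{m,j}I_m-G_{m,j-1}X_m .
\end{equation}
Let $g_{m,j,a}=[G_{m,j}]_{m,a}$ be the entries of the last row. From
$\partial_{m,m}\det(I_m+X_m)=\det(I_{m-1}+X_{m-1})$ we get
$g_{m,j,m}=\chi_{m-1,j}$, and likewise $g_{m+1,j,m+1}=\chi_{m,j}$.
Hence the last row of \eqref{eq:horner} reads
\begin{align}
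g_{m,j,a}\ &=\ -\sum_{b=1}^m g_{m,j-1,b}\,x_{b,a}\qquad(a<m),\label{eq:off}\\
g_{m+1,j,m+1}\ &=\ g_{m,j,m}+\sum_{b=1}^m g_{m,j-1,b}\,x_{b,m}.\label{eq:diag}
\end{align}

These equations describe the ABP. Layer $j$ gets a vertex for each
$g_{m+1,j,m+1}$ with $j\le m\le n$. An inner layer $j$ also gets a vertex for
each $g_{m,j,a}$ with $j<m\le n$ and $a<m$. The source is the vertex for
$g_{1,0,1}=1$. Every other vertex is the left side of \eqref{eq:off} or
\eqref{eq:diag}, and receives one edge for each term on the right, labeled by
the coefficient of that term. The only terms that have no vertex are
$g_{m,m,m}$, the $g_{m,-1,b}$, and the $g_{m,0,b}$ with $b<m$. They are zero,
and we omit them. Every edge increases $(j,m)$ lexicographically, so the graph
is acyclic and each vertex computes its polynomial. In particular all the
required $\chi_{m,j}=g_{m+1,j,m+1}$ are computed.

Inner layer $j$ has $1+\sum_{m=j+1}^n m$ vertices, and layers $0$ and $d$ have
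at most $n+1$ each. Summing with $\sum_{j=1}^{d-1}\binom{j+1}2=\binom{d+1}3$
gives the size.
\end{proof}

\section{Appendix}\label{sec:appendix}

We show that the leading terms in Theorem~\ref{thm:ABP} cannot be improved.
We use Borel's fixed point theorem \cite[Thm.~10.4]{Bor91}: over an
algebraically closed field, a connected solvable linear algebraic group acting
morphically on a nonempty projective variety has a fixed point.

\begin{proposition}\label{pro:lower}
Let $R\ne0$ and $2\le d\le n$. If an ABP computes $\chi_{n,d}$, then its layer
$d-1$ has at least $\binom n2-\max\{\binom d2,\frac n2\}$ vertices.
\end{proposition}
\begin{proof}
Map $R$ to an algebraically closed field $K$. If layer $d-1$ has $w$ vertices,
then splitting each path where it leaves this layer gives
$\chi_{n,d}=f_1\ell_1+\dots+f_w\ell_w$ with linear forms $\ell_k$. So
$\chi_{n,d}$ vanishes on a subspace $L\subseteq K^{n\times n}$ of codimension at
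most~$w$. The subspaces of this dimension on which $\chi_{n,d}$ vanishes form a
closed subset of a Grassmannian, and this subset is stable under conjugation.
By Borel's theorem we may assume that $L$ is stable under conjugation by
invertible upper triangular matrices.

Stability under diagonal matrices implies that $L$ is spanned by some diagonal
matrices and by the matrix units $E_{i,j}$ for $(i,j)$ in a set $P$ of
off-diagonal positions. Let $(i,j)\in P$. Conjugating $E_{i,j}$ by
$I_n+E_{k,i}$ with $k<i$, and by $I_n+E_{j,l}$ with $l>j$, shows that $P$
contains
\[
(k,j)\ \text{ for } k<i,\ k\ne j,\qquad
(i,l)\ \text{ for } l>j,\ l\ne i,\qquad
(j,i)\ \text{ if } j<i .
\]
Let $p$ be the number of positions of $P$ below the diagonal. Then
$w\ge\binom n2-p$, and it remains to bound~$p$. Put
$J=\{j\mid(j+1,j)\in P\}$. If $(i,j)\in P$ and $i>j$, then $j,\dots,i-1\in J$.
Hence $p\le\binom{|J|+1}2$, and we are done if $|J|<d$. If $J$ has no two
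consecutive elements, then $p=|J|\le n/2$, and we are done as well.

Otherwise $|J|\ge d$, and there is a smallest $j$ with $j,j+1\in J$.
View $P$ as a directed graph. It has a $2$-cycle on $\{k,k+1\}$ for every
$k\in J$, and a $3$-cycle on $\{j,j+1,j+2\}$. For even $d$, every second element
of $J$ yields $d/2$ disjoint $2$-cycles. For odd $d$, take the $3$-cycle, and
choose $(d-3)/2$ disjoint $2$-cycles in the same way from
$J\setminus\{j,j+1,j+2\}$. They avoid the $3$-cycle because $j-1\notin J$.
In both cases $L$ contains a matrix that is a permutation matrix on $d$ of the
indices and zero elsewhere. There $\chi_{n,d}=\pm1$, a contradiction.
\end{proof}

For $R\neq0$, an ABP that computes $\chi_{n,2},\dots,\chi_{n,d}$ therefore has
at least $\binom n2-\binom{j+1}2-\frac n2$ vertices in each layer
$1\le j<d$. This is within $\frac32n+1$ of Theorem~\ref{thm:ABP}. For $d=n$ it
forces width $n^2/2-O(n)$ and size $n^3/3-O(n^2)$.

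At the end of \cite[\S6]{Ike25} it is asked whether $\chi_{n,d}$ has ABPs of
width $O(n)$. For $R\ne0$ the answer is no as a statement about all~$d$, since
Proposition~\ref{pro:lower} gives width $\Omega(n^2)$ for $2\le d\le n/2$.
The proposition gives nothing for the determinant alone, and we leave that case
open.

\end{document}
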